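\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hx}{\hat{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Mutual information under disorder chaos\\ in the spherical mean-field model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample a spin configuration from the Gibbs measure of a spherical mixed $p$-spin model, and then perturb the disorder by Gaussian noise. We ask how much information about the configuration the perturbed disorder retains. Under the usual summability assumption on the mixture, at every positive temperature and every external field, we show that the mutual information per spin converges. The limit is given by a variational formula over kernels on the support of the Parisi measure. As a consequence, without external field, averaging the Gibbs measure over a partial resampling of the disorder is equivalent to raising the temperature, up to relative entropy $o(N)$, if and only if the Parisi measure is concentrated at zero.
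\end{abstract}

\section{Introduction and main results}

A spin glass is called chaotic in disorder if a small random change of its couplings moves the Gibbs measure to a different part of the configuration space. This behavior was predicted in physics, notably by Bray and Moore \cite{BM}. In mathematics it is usually expressed through the overlap of two configurations, one sampled from the original system and one from the perturbed system. For Ising spins, concentration of this overlap was obtained by Chatterjee \cite{Chatterjee} at zero field and by Chen \cite{ChenSK} with a field. For the spherical model with even interactions, Chen, Hsieh, Hwang and Sheu \cite{CHHS} proved that every value of the overlap except one constant $u^*$ has a free energy cost. Ground states were treated by Chen and Sen \cite{CS} on the sphere and, for general Ising mixtures, by Eldan \cite{Eldan}.

These results compare two samples. They do not say how much the perturbed system knows about the original sample. It knows something, since the sample keeps a fixed fraction of its energy. One might guess that this is all, so that the old sample looks like a sample of the new system at a higher temperature. We compute the mutual information between the sample and the perturbed disorder, whatever the type of replica symmetry breaking. At zero field, we deduce that the guess is correct in the high temperature phase and nowhere else. To our knowledge this quantity has not been determined before at low temperature.

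The problem concerns the law of the disorder given a Gibbs sample. The closest earlier work on this law is by Dembo and Subag \cite{DS}, who reduced it to Gaussian conditioning at high temperature and for generic spherical models with finitely many strict steps of replica symmetry breaking. They also observed that at low temperature it is not enough to condition on the energy. We use instead the fact that this law is log-concave, which Eldan \cite{Eldan} exploited for ground states; see also \cite{EA} for its use together with the Brascamp--Lieb inequality. We apply it to several systems that share one spin configuration. Ghirlanda--Guerra identities for coupled systems go back to Chen and Panchenko \cite{CP}, and our treatment of the overlaps is inspired by Panchenko's duplication and synchronization arguments \cite{PanU,PanMS}.

Let us define the model. Denote by $\lambda_N$ the uniform probability measure on $S_N=\{\sigma\in\mathbb{R}^N:|\sigma|^2=N\}$, and by $R(\sigma,\tau)=N^{-1}\sigma\cdot\tau$ the overlap. Fix $h\in\mathbb{R}$ and real numbers $(\beta_k)_{k\geq2}$, which absorb the temperature, such that
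\begin{align}\label{sum}
0<\sum_{k\geq2}2^k\beta_k^2<\infty.
\end{align}
Set $\xi(q)=\sum_k\beta_k^2q^k$. Odd terms are allowed. The disorder $g=(g_k)_{k\geq2}$ consists of independent standard Gaussian tensors $g_k\in(\mathbb{R}^N)^{\otimes k}$. The Gibbs measure $G_g$ has density $\rho(g,\cdot)$ with respect to $\lambda_N$, where
$$
\rho(g,\sigma)=\frac{1}{Z_g}\exp\Bigl(X_g(\sigma)+h\sum_{i\leq N}\sigma_i\Bigr),\qquad
X_g(\sigma)=\sum_{k\geq2}\frac{\beta_k}{N^{(k-1)/2}}\,g_k\cdot\sigma^{\otimes k}.
$$
The Crisanti--Sommers formula \cite{CrS}, proved in \cite{Tal,ChenASS}, states that $N^{-1}\e\log Z_g$ converges to
\begin{align}\label{CS}
\mathcal{P}(\xi,h)=\min_x\frac12\int_0^1\Bigl((\xi'(q)+h^2)x(q)+\frac{1}{\hx(q)}-\frac{1}{1-q}\Bigr)dq,
\end{align}
where $\hx(q)=\int_q^1x(r)dr$ and $x$ ranges over distribution functions of probability measures with compact support in $[0,1)$. From now on $x$ is the unique minimizer, $\mu$ is the corresponding Parisi measure, $\cS$ is its support, and $m=h\hx(0)$ is the limiting magnetization.

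Let $g^1,g^2$ be jointly Gaussian copies of $g$ with correlation $t\in[0,1]$, that is, $g^1=tg^2+\sqrt{1-t^2}\,g'$ with $g'$ an independent copy of $g^2$. Given both, sample $\sigma^1$ from $G_{g^1}$. Its conditional law given $g^2$ is the averaged Gibbs measure
$$
\bar G=\e[G_{g^1}\mid g^2].
$$
Writing $D$ for relative entropy, the mutual information per spin between $\sigma^1$ and $g^2$ is
$$
I_N(s)=\frac1N\,\e D\bigl(\bar G\,\|\,\e G_{g^1}\bigr),\qquad s=t^2.
$$

By a kernel we mean a continuous symmetric function on $\cS^2$, identified with its integral operator on $L^2(\mu)$. Functions on $\cS$, such as $\hx$, act by multiplication. Products are compositions, and $\preceq$ is the order of self-adjoint operators. In $\xi(C)$ and $\xi'(C)$, however, the function is applied to the \emph{values} of the kernel $C$. Put
$$
K(p,q)=p\wedge q,\qquad C_0(p,q)=m^2+\frac{(p-m^2)(q-m^2)}{1-m^2},\qquad A=\hx^{-1}+\xi'(K).
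$$
The operator $A$ is positive and invertible. For a kernel with $C_0\preceq C\preceq K$, let $M=A^{1/2}(C-C_0)A^{1/2}$ and
\begin{align*}
\mathcal{E}(C)&=\xi(1)-2\int\xi\,d\mu+\iint\xi(C(p,q))\,\mu(dp)\mu(dq),\\
\mathcal{Q}_s(C)&=\frac s2\,\mathcal{E}(C)+\frac12\tr\bigl(\log(\Id+M)-M\bigr).
\end{align*}

\begin{Theorem}\label{thm1}
Assume \eqref{sum} and let $h\in\mathbb{R}$. For every $s=t^2\in[0,1]$,
\begin{align}\label{main}
\lim_{N\to\infty}I_N(s)=\cI(s):=\max_{C_0\preceq C\preceq K}\mathcal{Q}_s(C).
\end{align}
The maximizer $C_s$ is unique, and it is the only kernel with $0\preceq C\preceq K$ that solves
\begin{align}\label{dyson}
\bigl(A-s\xi'(C)\bigr)(\hx-K+C)=\Id.
\end{align}
Moreover, let $v=\cI(s)-\frac12\log(1-m^2)$. For every $\varepsilon>0$ there is a constant $L$ such that for all $N$,
\begin{align}\label{aep}
\p\Bigl(\Bigl|\frac1N\log\frac{d\bar G}{d\lambda_N}(\sigma^1)-v\Bigr|>\varepsilon\Bigr)\leq Le^{-N/L}.
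\end{align}
\end{Theorem}

By \eqref{aep}, an observer of $g^2$ can confine $\sigma^1$ with high probability to a set of volume $e^{-Nv+o(N)}$, and cannot confine it to an exponentially smaller one. If $\mu$ has finitely many atoms, \eqref{main} is a finite dimensional problem. For example, if $h=0$ and $\mu=a\delta_0+(1-a)\delta_q$, then
$$
\cI(s)=\frac12\max_{q^2\leq c\leq q}\Bigl\{s\bigl(\xi(1)-2(1-a)\xi(q)+(1-a)^2\xi(c)\bigr)+\log(1+z)-z\Bigr\},
$$
where $z=(1-a)(c-q^2)/((1-q)(1-q+aq))$.

Equation \eqref{dyson} is the counterpart of the equation for $u^*$ in \cite{CHHS}. With $q_0=\min\cS$ and correlation $s$, the latter can be written as $q_0-u=\hx(q_0)^2(\xi'(q_0)-s\xi'(u))$. To first order in $\xi'(K)-s\xi'(C)$, equation \eqref{dyson} reads $K-C=\hx(\xi'(K)-s\xi'(C))\hx$. We will see that $C_s$ also describes a cross overlap, for two systems that share a configuration.

Chaos itself shows up in the information lost to a small perturbation, where two limits fail to commute.

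\begin{Theorem}\label{thm2}
Assume \eqref{sum} and let $h\in\mathbb{R}$. The functions $I_N$ and $\cI$ are continuously differentiable on $[0,1]$, and
$$
\lim_{N\to\infty}I_N'(1)=\frac12\int_0^1\xi'(q)x(q)\,dq,\qquad \cI'(1)=\frac12\int_0^1\xi'(q)x(q)^2\,dq.
$$
These two numbers agree if and only if $\mu$ is a point mass.
\end{Theorem}

This discrepancy lets us decide when noise acts like heat. We allow each interaction to have its own effective temperature.

\begin{Theorem}\label{thm3}
Assume \eqref{sum}, $h=0$ and $0<t<1$. For coefficients $\tilde\beta$ satisfying \eqref{sum}, let $\tilde G$ be the zero-field Gibbs measure with coefficients $\tilde\beta$ and disorder $g^2$. Then
$$
\mathcal{K}(t,\tilde\beta)=\lim_{N\to\infty}\frac1N\,\e D(\bar G\,\|\,\tilde G)
$$
exists. If $\mu=\delta_0$, then $\mathcal{K}(t,t\beta)=0$. If $\mu\neq\delta_0$, then $\mathcal{K}(t,\tilde\beta)>0$ for every $\tilde\beta$.
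\end{Theorem}

The case $\mu=\delta_0$ is what the high temperature description in \cite{DS} would suggest, and the content of the theorem is the converse.

In Section 2 we study systems that share a configuration and show that their cross overlaps satisfy \eqref{dyson} when no $\beta_k$ vanishes. Section 3 begins by solving \eqref{dyson}. We then integrate the derivative of $I_N$, remove the restriction on the coefficients, and derive Theorems \ref{thm2} and \ref{thm3}.

\section{Systems sharing a spin configuration}

Put $w=tg^2$ and $\sigma=\sigma^1$. Given $w$, the disorder $g^1$ has the Gaussian law $\gamma_w$ with mean $w$ and covariance $(1-s)\Id$. The density of $\bar G$ is therefore
$$
\rho_s(w,\sigma)=\int\rho(g,\sigma)\,\gamma_w(dg).
$$
Given $(w,\sigma)$, let $J^1,J^2,\ldots$ be independent with the conditional law of $g^1$, namely $\rho(g,\sigma)\gamma_w(dg)/\rho_s(w,\sigma)$. Given all of these, sample $\tau^{j,l}$ from $G_{J^j}$, independently for $j,l\geq1$. We call $\tau^{j,1},\tau^{j,2},\ldots$ the replicas of system $j$, and write
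$$
\tau^j=\tau^{j,1},\qquad p_{j,l}=R(\sigma,\tau^{j,l}),\qquad p_j=p_{j,1}.
$$
For each fixed $j$, the pair $(w,J^j)$ has the law of $(w,g^1)$. Given this pair, $\sigma,\tau^{j,1},\tau^{j,2},\ldots$ are independent samples from $G_{J^j}$.

A \emph{limiting array} is a limit in law, along a subsequence of $N$, of all overlaps among $\sigma$ and the replicas. We view it as the Gram matrix of unit vectors in a Hilbert space, which keep the same names. Its law is invariant under permutations of the systems and of the replicas within a system. This section is devoted to the following result.

\begin{Proposition}\label{prop1}
Suppose that $\beta_k\neq0$ for all $k\geq2$ and that $0<s<1$. In every limiting array the variables $p_j$ are i.i.d.\ with law $\mu$. Almost surely there is a kernel $C$ that satisfies $0\preceq C\preceq K$ and \eqref{dyson}, such that $R(\tau^i,\tau^j)=C(p_i,p_j)$ for all $i\neq j$.
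\end{Proposition}

We will use the following known facts, which do not require $\beta_k\neq0$. By \cite[Proposition 2.1]{Tal}, every point of $\cS$ maximizes the function
$q\mapsto\int_0^q\bigl(h^2+\xi'(r)-\int_0^r\hx^{-2}\bigr)dr$ on $[0,1)$. Its derivative at $0$ is nonnegative. Hence, even at $q=0$, the first and second order conditions give
\begin{align}\label{opt}
h^2+\xi'(q)=\int_0^q\frac{dr}{\hx(r)^2},\qquad \xi''(q)\hx(q)^2\leq1\qquad(q\in\cS).
\end{align}
At $q=\min\cS$ the first relation shows that $m^2\leq\min\cS<1$.

Next, $\mathcal{P}$ is convex in $(\beta,h)$ and is a minimum of smooth functions. It therefore has partial derivatives
\begin{align}\label{deriv}
\partial_{\beta_k}\mathcal{P}=\beta_k(1-\mu_k),\qquad\partial_h\mathcal{P}=m,\qquad\text{where }\mu_k=\int q^k\mu(dq).
\end{align}
By Chernoff's bound and Gaussian concentration of $\log Z_g$, it follows in the usual way (compare \cite{AC}) that for $\sigma$ sampled from $G_g$,
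\begin{align}\label{energy}
\frac{g_k\cdot\sigma^{\otimes k}}{N^{(k+1)/2}}\to\beta_k(1-\mu_k),\qquad m_N(\sigma):=\frac1N\sum_{i\leq N}\sigma_i\to m.
\end{align}
These limits hold in $L^1$ and with exponentially small deviation probabilities. We may sum them over $k$ because of the standard bound
\begin{align}\label{sup}
\e\sup_{\sigma\in S_N}\frac{|g_k\cdot\sigma^{\otimes k}|}{N^{(k+1)/2}}\leq L\sqrt k.
\end{align}

Finally, suppose that a probability measure has a log-concave density with respect to a Gaussian measure of covariance at most $a\Id$. Then every $1$-Lipschitz function $f$ satisfies
\begin{align}\label{BL}
\operatorname{Var}f\leq a,\qquad \p(|f-\e f|>r)\leq2e^{-r^2/(2a)};
\end{align}
see \cite{BL,Ledoux}. This applies to products of the functions $\rho(\cdot,\tau)$, since $\log Z_g$ is convex in $g$. For fixed $N$ the series defining $X_g$ converges in $C^1(S_N)$ with uniformly bounded exponential moments. Thus \eqref{BL} and the Gaussian calculus below extend to infinite mixtures by truncation.

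In the next two lemmas we work under the hypotheses of Proposition \ref{prop1}. Write $\tau_0=\sigma$ and $\tau_l=\tau^{1,l}$. Let $\cG_n$ be generated by the overlaps among $\tau_0,\ldots,\tau_n$ and the replicas of all systems $j\geq2$. For a finite set $V$ of these vectors, put $y(\tau)=(R(\tau,u))_{u\in V}$.

\begin{Lemma}\label{urn}
Every limiting array has the following properties.
\begin{itemize}
\item[(a)] For $0\leq a\leq n$, the conditional law of $R(\tau_a,\tau_{n+1})$ given $\cG_n$ is
$$\frac1{n+1}\Bigl(\mu+\sum_{0\leq l\leq n,\ l\neq a}\delta_{R(\tau_a,\tau_l)}\Bigr).$$
\item[(b)] Let $\Lambda=\{1\leq l\leq n:\tau_l\notin V\}$. The conditional law of $y(\tau_{n+1})$ given $\cG_n$ is at least the measure $(n+1)^{-1}\sum_{l\in\Lambda}\delta_{y(\tau_l)}$.
\item[(c)] Let $V$ consist of $\sigma$ and replicas of systems $j>n$. The joint law of the Gram matrix of $V$ and $(y(\tau_l))_{1\leq l\leq n}$ is at least $1/n!$ times the joint law of this matrix and $(y(\tau^l))_{1\leq l\leq n}$.
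\end{itemize}
\end{Lemma}

\begin{proof}
We argue at finite $N$. Let $\cA_n$ be generated by $w$, by $\tau_0,\ldots,\tau_n$, and by the replicas of the other systems. Given $\cA_n$, the density of $J^1$ with respect to $\gamma_w$ is proportional to $\prod_{l=0}^n\rho(\cdot,\tau_l)$. For $k\geq2$ and $\cA_n$-measurable $u_1,\ldots,u_k\in S_N$, set
$$
\psi(\tau)=\prod_{i\leq k}R(\tau,u_i),\qquad
U=\frac{(J^1_k-w_k)\cdot(u_1\otimes\cdots\otimes u_k)}{(1-s)\beta_kN^{(k+1)/2}}.
$$
Gaussian integration by parts gives
\begin{align}\label{ibp}
\e[U\mid\cA_n]=\sum_{l=0}^n\psi(\tau_l)-(n+1)\e[\psi(\tau_{n+1})\mid\cA_n].
\end{align}

For (a), take all $u_i=\tau_a$. Write $J^1-w=(1-s)J^1+(sJ^1-w)$. The last term is Gaussian with covariance $s(1-s)\Id$ and is independent of $(J^1,\tau_a)$. So \eqref{energy} gives $U\to1-\mu_k$ in $L^1$. Now \eqref{ibp} proves (a) for the test functions $q^k$, $k\geq2$. Together with the constants, these span a dense subspace of $C[-1,1]$.

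For (b), take $u_i\in V$. Let $\mathcal{B}\subset\cA_n$ be generated by $\cA_0$ and the $\tau_l$ with $l\leq n$, $l\notin\Lambda$. The $u_i$ are $\mathcal{B}$-measurable, so \eqref{BL} gives
$$\operatorname{Var}(U\mid\mathcal{B})\leq\frac{1}{(1-s)\beta_k^2N}.$$
Hence $\e[U\mid\cA_n]-\e[U\mid\mathcal{B}]\to0$ in $L^2$. Comparing \eqref{ibp} with its analogue for $\mathcal{B}$, we obtain
\begin{align}\label{polya}
(n+1)\e[\psi(\tau_{n+1})\mid\cA_n]=\sum_{l\in\Lambda}\psi(\tau_l)+(n+1-|\Lambda|)\e[\psi(\tau_{n+1})\mid\mathcal{B}]+o(1)
\end{align}
in $L^1$. This also holds for constant $\psi$. By the Stone--Weierstrass theorem it holds whenever $\psi(\tau)$ is a continuous function of $y(\tau)$. For $\psi\geq0$, dropping the last conditional expectation gives (b).

For (c), use \eqref{polya} with $l-1$ in place of $n$ and drop the sum instead. Here $\mathcal{B}=\cA_0$. For nonnegative continuous functions $\psi_l$ of $y$ we get
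$$l\,\e[\psi_l(\tau_l)\mid\cA_{l-1}]\geq\e[\psi_l(\tau_1)\mid\cA_0]-o(1).$$
Apply this for $l=n,\ldots,1$. If $F\geq0$ is a continuous function of the Gram matrix of $V$, then
$$
n!\,\e F\prod_{l=1}^n\psi_l(\tau_l)\geq\e F\prod_{l=1}^n\e[\psi_l(\tau_1)\mid\cA_0]-o(1)=\e F\prod_{l=1}^n\psi_l(\tau^l)-o(1),
$$
because the systems are i.i.d.\ given $(w,\sigma)$. Sums of such products approximate every nonnegative continuous function, which proves (c).
\end{proof}

Part (a) with $n=0$ shows that $p_j$ has law $\mu$ and is independent of the overlaps among $\sigma$ and the other systems. Part (a) also contains the Ghirlanda--Guerra identities for $(\tau_l)_{l\geq0}$. Panchenko's theorem \cite{PanU} says that an exchangeable Gram array satisfying these identities is ultrametric:
$$
R(\tau_a,\tau_b)\geq R(\tau_a,\tau_c)\wedge R(\tau_b,\tau_c)\quad\text{almost surely}.
$$
The next lemma says that the other systems see only the level at which a replica branches off from $\sigma$.

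\begin{Lemma}\label{spine}
In every limiting array there is almost surely a kernel $C$ with $0\preceq C\preceq K$ such that
$$R(\tau^{i,l},\tau^{j,l'})=C(p_{i,l},p_{j,l'})\qquad(i\neq j).$$
For each $n$, the kernel $C$ is determined by the overlaps among $\sigma$ and $(\tau^j)_{j>n}$.
\end{Lemma}

\begin{proof}
Let $V$ consist of $\sigma$ and finitely many replicas of systems $j\geq2$. For $l\geq1$ write $y_l=y(\tau_l)$ and $r_l=R(\sigma,\tau_l)$, so that $r_l$ is a coordinate of $y_l$. Put $l\sim l'$ if $R(\tau_l,\tau_{l'})>r_l$. By ultrametricity this forces $r_l=r_{l'}$ and defines an equivalence relation. Call its classes branches. Replicas in different branches have overlap $r_l\wedge r_{l'}$. If the branch of $a\leq n$ has $b$ members among $1,\ldots,n$, then Lemma \ref{urn}(a) gives
\begin{align}\label{join}
\p(n+1\sim a\mid\cG_n)=\frac{b-x(r_a)}{n+1}.
\end{align}
Note that $x(r_a)>0$ almost surely, since $r_a$ has law $\mu$.

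We first show that $y_l$ is constant on each branch. Suppose that $1\sim2$ and $y_1\neq y_2$. Apply Lemma \ref{urn}(b) with $n=2$ and the set $V\cup\{\tau_1\}$. With conditional probability at least $1/3$, we have $y_3=y_2$ and $R(\tau_1,\tau_3)=R(\tau_1,\tau_2)$, so $3\sim1$. Likewise, with conditional probability at least $1/3$, we have $y_3=y_1$ and $3\sim2$. These events are disjoint, so $\p(3\sim1\mid\cG_2)\geq2/3$. This contradicts \eqref{join}. The claim follows by exchangeability.

We next show that each value $y_l$ occurs on infinitely many branches. Let $b_n$ be the number of $l\in\{1,\ldots,n\}$ with $y_l=y_1$. Given $\cG_n$, the event $y_{n+1}=y_1$ has probability at least $b_n/(n+1)$, by Lemma \ref{urn}(b). By \eqref{join}, the probability that $n+1$ joins an existing branch with value $y_1$ is at most $(b_n-x(r_1))/(n+1)$. Thus $n+1$ starts a new branch with value $y_1$ with probability at least $x(r_1)/(n+1)$. These bounds have infinite sum, and the conditional Borel--Cantelli lemma proves the claim.

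Now fix $n$ and a large integer $b$. Choose $nb$ replicas in distinct branches, forming $n$ groups of size $b$, so that the $l$th group has value $y_l$. Let $\bar\tau_l$ be the average of this group. Then $\bar\tau_l\cdot\bar\tau_{l'}=r_l\wedge r_{l'}+O(1/b)$, and $u\cdot\bar\tau_l=u\cdot\tau_l$ for every $u$ in the span of $V$. Applying the Cauchy--Schwarz inequality and letting $b\to\infty$, we find
$$
\Bigl(\sum_{l=1}^nc_l\,u\cdot\tau_l\Bigr)^2\leq|u|^2\sum_{l,l'=1}^nc_lc_{l'}\,(r_l\wedge r_{l'})
$$
for all such $u$ and all $c\in\mathbb{R}^n$. This almost sure statement involves only $y_1,\ldots,y_n$ and the Gram matrix of $V$. By Lemma \ref{urn}(c) it transfers to replicas of different systems: almost surely,
\begin{align}\label{dom}
\Bigl(\sum_{j=1}^nc_j\,u\cdot\tau^j\Bigr)^2\leq|u|^2\sum_{i,j=1}^nc_ic_j\,(p_i\wedge p_j)
\end{align}
for every finite linear combination $u$ of replicas of systems $j>n$.

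Take $n=2$ and $c=(1,-1)$, and use the symmetries of the array. For replicas $\tau,\tau',u$ of three different systems we get
$$|R(\tau,u)-R(\tau',u)|\leq|R(\sigma,\tau)-R(\sigma,\tau')|^{1/2}.$$
Almost surely every point of $\cS$ is a subsequential limit of $(p_j)$. Therefore $R(\tau^i,\tau^j)$ has a limit $C(p,q)$ as distinct $i,j$ tend to infinity with $p_i\to p$ and $p_j\to q$. By the same inequality, $C$ is a kernel and gives all overlaps between different systems.

Finally, let $f$ be continuous and $u=n^{-1}\sum_{n<j\leq2n}f(p_j)\tau^j$. By the law of large numbers, $|u|^2\to\langle f,Cf\rangle$, where the inner product is that of $L^2(\mu)$. So $C\succeq0$. With $c_j=f(p_j)/n$, the limit of \eqref{dom} is $\langle f,Cf\rangle^2\leq\langle f,Cf\rangle\langle f,Kf\rangle$. So $C\preceq K$.
\end{proof}

To identify $C$ we need some algebraic consequences of \eqref{opt}, valid for every mixture. Let $W$ be the integral operator given by $W(p,q)=hm+\xi'(p)q$.

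\begin{Lemma}\label{alg}
We have $AC_0=W$ and $A(\hx-K)=\Id-W$. In particular $A^{-1}=\hx-K+C_0$. Moreover, for $p\in\cS$,
\begin{align}\label{beq}
1+hm+\int\bigl(\xi'(p\vee r)-r\xi'(r)\bigr)\mu(dr)=\frac1{\hx(p)}.
\end{align}
\end{Lemma}

\begin{proof}
Put $\chi=\hx(0)$, and let $f$ be Lipschitz on $[0,1]$. Write $f/\hx$ as the integral of its derivative, and express $\xi'(p\wedge r)$ by \eqref{opt}. For $p\in\cS$ this gives
$$
Af(p)=\frac{f(0)}{\chi}-h^2\int f\,d\mu+\int_0^p\frac{f'(a)\hx(a)+\int f(a\vee r)\mu(dr)}{\hx(a)^2}\,da.
$$
Take $f_1(p)=1$, $f_2(p)=1-p$ and $f_3(p)=p\wedge q$ with $q\in\cS$. Since $\hx(a)=\int(1-a\vee r)\mu(dr)$, the three numerators are $1$, $0$ and $q+\hx(q)1_{\{a<q\}}$. Also $\int f_3\,d\mu=q+\hx(q)-\chi$. Using \eqref{opt} again, we find
\begin{gather*}
Af_1(p)=\frac1\chi+\xi'(p),\qquad Af_2(p)=\frac{1-m^2}{\chi},\\
Af_3(p)=W(p,q)+\xi'(p\wedge q)\hx(q).
\end{gather*}
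The last formula says that $AK=W+\xi'(K)\hx$, that is, $A(\hx-K)=\Id-W$. The first two give $AC_0=W$, because $C_0(\cdot,q)=qf_1-\frac{q-m^2}{1-m^2}f_2$ and $m^2/\chi=hm$.

For \eqref{beq}, the symmetry $\langle f_2,Af_1\rangle=\langle Af_2,f_1\rangle$ gives
$$1+hm+\int(1-r)\xi'(r)\mu(dr)=\frac1\chi.$$
The formula for $Af_1$ gives
$$\int\bigl(\xi'(p)-\xi'(p\wedge r)\bigr)\mu(dr)=\frac1{\hx(p)}-\frac1\chi.$$
Add these two identities and use $\xi'(p\vee r)=\xi'(p)+\xi'(r)-\xi'(p\wedge r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
It remains to check that the kernel of Lemma \ref{spine} solves \eqref{dyson}. By Lemma \ref{alg}, that equation is equivalent to
\begin{align}\label{kernel}
AC=W+s\,\xi'(C)(\hx-K+C).
\end{align}
Both sides of \eqref{kernel} are given by continuous functions on $\cS^2$.

Fix $n\geq2$ and a polynomial $F$ in the overlaps among $\sigma,\tau^1,\ldots,\tau^n$. At finite $N$, write $R_{1,2}=R(\tau^1,\tau^2)$ and
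$$\zeta=\frac1N\,\tau^2\cdot\nabla X_{J^1}(\tau^1).$$
We compute $\e F\zeta$ in two ways.

First integrate by parts on $S_N$ in the variable $\tau^1$, along the tangent vector field $\tau^2-R_{1,2}\tau^1$. Its divergence is $-(N-1)R_{1,2}$, and the derivative of $F$ along it is bounded. By \eqref{energy} and \eqref{sup}, the radial derivative $N^{-1}\tau^1\cdot\nabla X_{J^1}(\tau^1)$ converges in $L^1$ to $\xi'(1)-\int r\xi'(r)\mu(dr)$. Both magnetizations converge to $m$. Hence
\begin{align}\label{sphere}
\e F\zeta=\e F\Bigl\{\Bigl(1+hm+\xi'(1)-\int r\xi'(r)\mu(dr)\Bigr)R_{1,2}-hm\Bigr\}+o(1).
\end{align}

Next integrate by parts in the disorder. Consider the reference measure under which the configurations are independent and uniform, $w$ is centered Gaussian with covariance $s\Id$, and the $J^j$ are i.i.d.\ with law $\gamma_w$ given $w$. Our joint law has density
$$
\rho_s(w,\sigma)^{1-n}\prod_{j=1}^n\rho(J^j,\sigma)\rho(J^j,\tau^j)
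$$
with respect to it. Put $\psi(u)=\xi'(R(\tau^1,u))R(u,\tau^2)$. Under the reference measure, with the configurations fixed, the covariance of $\zeta$ with $X_{J^1}(u)$ is $\psi(u)$. Its covariance with $X_w(u)$, and with $X_{J^j}(u)$ for $j\geq2$, is $s\psi(u)$. The $j$th factor of the product thus contributes $\psi(\sigma)+\psi(\tau^j)-2\psi(\tau^{j,2})$, multiplied by $s$ if $j\geq2$. The prefactor contributes $(1-n)s(\psi(\sigma)-\psi(\tau^{n+1}))$. Therefore
\begin{align}\label{gauss}
\begin{split}
\e F\zeta=\e F\Bigl\{&\psi(\sigma)+\psi(\tau^1)-2\psi(\tau^{1,2})\\
&+s\sum_{j=2}^n\bigl(\psi(\tau^j)+\psi(\tau^{n+1})-2\psi(\tau^{j,2})\bigr)\Bigr\}.
\end{split}
\end{align}

Now pass to the limiting array. Let $\cG$ be generated by the overlaps among $\sigma,\tau^1,\tau^2,\ldots$, so that $C$ is $\cG$-measurable. For bounded measurable $\Psi$,
\begin{align}\label{two}
2\,\e\bigl[\Psi(R(\tau^j,\tau^{j,2}),p_{j,2})\mid\cG\bigr]=\int\bigl(\Psi(p_j\wedge r,r)+\Psi(p_j\vee r,p_j)\bigr)\mu(dr).
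\end{align}
Indeed, by Lemma \ref{urn}(a) both arguments of $\Psi$ have conditional law $(\mu+\delta_{p_j})/2$. By ultrametricity, the pair is $(p_j\wedge r,r)$ with $r\neq p_j$, or $(r,p_j)$ with $r>p_j$, or $(p_j,p_j)$. The marginals determine its law on the first two sets, and the total mass determines the rest.

Write $c=C(p_1,p_2)$. By Lemma \ref{spine} and \eqref{two}, the first line in the braces of \eqref{gauss} may be replaced by
$$
\xi'(p_1)p_2+c\Bigl(\xi'(1)-\int\xi'(p_1\vee r)\mu(dr)\Bigr)-\bigl(\xi'(K)C\bigr)(p_1,p_2).
$$
Since $p_{n+1}$ is independent of $(F,C,p_1,p_2)$, we may replace $\psi(\tau^{n+1})$ by $(\xi'(C)C)(p_1,p_2)$. By \eqref{two}, each term with $j\geq3$ then contributes zero. The term with $j=2$ contributes $s$ times
$$
\xi'(c)\Bigl(1-\int(p_2\vee r)\mu(dr)\Bigr)+\bigl(\xi'(C)(C-K)\bigr)(p_1,p_2),
$$
which equals $\bigl(\xi'(C)(\hx-K+C)\bigr)(p_1,p_2)$.

Let $\Theta$ be the difference of the two sides of \eqref{kernel}. Comparing with \eqref{sphere} and using \eqref{beq}, we conclude that $\e F\,\Theta(p_1,p_2)=0$. Since $n$ and $F$ are arbitrary and $\Theta(p_1,p_2)$ is $\cG$-measurable, it vanishes almost surely. The pair $(p_1,p_2)$ has law $\mu\otimes\mu$ and is independent of $C$, so $\Theta=0$ almost surely.
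\end{proof}

\section{Proofs of main results}

We begin by showing that \eqref{dyson} determines the kernel. For $s<1$ this is an operator version of the convexity argument that determines $u^*$ in \cite{CHHS}, in the form familiar from Krasnosel'skii's theory of monotone concave maps. At $s=1$ it rests on the inequality in \eqref{opt}.

\begin{Proposition}\label{prop2}
For every mixture satisfying \eqref{sum} and every $s\in[0,1]$, equation \eqref{dyson} has exactly one solution $C_s$ with $0\preceq C_s\preceq K$. It is the unique maximizer in \eqref{main}. It equals $C_0$ at $s=0$ and $K$ at $s=1$. The function $\cI$ is continuously differentiable, with $\cI(0)=0$ and $\cI'(s)=\mathcal{E}(C_s)/2$.
\end{Proposition}

\begin{proof}
We have $K(p,q)=\langle1_{[0,p]},1_{[0,q]}\rangle_{L^2[0,1]}$. By the Riesz representation theorem, every operator $C$ with $0\preceq C\preceq K$ has a kernel of the form
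\begin{align}\label{rep}
C(p,q)=\langle1_{[0,p]},B1_{[0,q]}\rangle_{L^2[0,1]},\qquad0\preceq B\preceq\Id.
\end{align}
These kernels are uniformly bounded and uniformly H\"older continuous. Hence $\mathcal{C}=\{C:C_0\preceq C\preceq K\}$ is convex and compact in the uniform norm. By Mercer's theorem, a positive kernel is of trace class and its trace is the integral of its diagonal.

For $\Sigma\succeq0$, put $Y=\hx^{1/2}\Sigma\hx^{1/2}$ and
$$
\Phi(\Sigma)=\hx-(\hx^{-1}+\Sigma)^{-1}=\hx^{1/2}Y(\Id+Y)^{-1}\hx^{1/2}.
$$
The map $\Phi$ is increasing, and $\Phi(a\Sigma)\succeq a\Phi(\Sigma)\succeq0$ for $a\in[0,1]$. By Lemma \ref{alg}, $\Phi(\xi'(K))=K-C_0$. By the Schur product theorem, $0\preceq C\preceq C'\preceq K$ implies $0\preceq\xi'(C)\preceq\xi'(C')$. Consequently
$$
T(C)=K-\Phi\bigl(\xi'(K)-s\xi'(C)\bigr)
$$
maps $\{0\preceq C\preceq K\}$ into $\mathcal{C}$. Equation \eqref{dyson} says that $T(C)=C$.

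Let $s<1$, and let $C^1,C^2$ be fixed points. Put $\Delta_i=K-C^i$ and $\Sigma_i=\xi'(K)-s\xi'(C^i)$. Let $a$ be the largest number in $[0,1]$ with $\Delta_1\succeq a\Delta_2$. The power series of $\xi'(C^2+\theta\Delta_2)$ in $\theta$ has positive kernels as coefficients, so
$$
\xi'(C^1)\preceq\xi'\bigl(C^2+(1-a)\Delta_2\bigr)\preceq a\,\xi'(C^2)+(1-a)\xi'(K).
$$
With $a'=a+(1-a)(1-s)\leq1$, it follows that
$$\Sigma_1\succeq a\Sigma_2+(1-a)(1-s)\xi'(K)\succeq a'\Sigma_2.$$
Hence $\Delta_1=\Phi(\Sigma_1)\succeq a'\Delta_2$, which forces $a=1$. By symmetry $C^1=C^2$.

Let $s=1$, let $C$ be a fixed point, and define $\Delta$ and $\Sigma$ in the same way. Since $0\leq C(p,p)\leq p$, we have $\Sigma(p,p)\leq\xi''(p)\Delta(p,p)$. By \eqref{opt}, this gives $\tr(\hx\Sigma\hx)\leq\tr\Delta$. On the other hand,
$$\hx\Sigma\hx-\Delta=\hx^{1/2}Y^2(\Id+Y)^{-1}\hx^{1/2}\succeq0.$$
Thus $Y=0$ and $C=K$.

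For any $s$, the functional $\mathcal{Q}_s$ is continuous on $\mathcal{C}$, since its trace term is continuous in the Hilbert--Schmidt norm. Let $C$ be a maximizer, and put $E=T(C)-C$. The operators
$$\Gamma=\hx-K+C,\qquad\Gamma'=\Gamma+E=\bigl(A-s\xi'(C)\bigr)^{-1}$$
are at least $A^{-1}$, and $\Id+M=A^{1/2}\Gamma A^{1/2}$. The derivative of $2\mathcal{Q}_s$ at $C$ in the admissible direction $E$ is therefore
$$
\tr\bigl((s\xi'(C)+\Gamma^{-1}-A)E\bigr)=\tr\bigl((\Gamma^{-1}-\Gamma'^{-1})E\bigr)=\bigl\|\Gamma^{-1/2}E\,\Gamma'^{-1/2}\bigr\|_{\mathrm{HS}}^2.
$$
It cannot be positive, so $E=0$. This proves that a fixed point exists and that it is the only maximizer. At $s=0$ the map $T$ is constant and equal to $C_0$, so $\cI(0)=0$. Compactness and uniqueness make $C_s$ continuous in $s$, and the formula for $\cI'$ follows from the envelope theorem.
\end{proof}

Define
$$
Y_N=\frac1N\log\rho_s(w,\sigma),\qquad\cH_N(s)=\e Y_N=\frac1N\,\e D(\bar G\,\|\,\lambda_N).
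$$
Then $I_N(s)=\cH_N(s)-\cH_N(0)$. The following stability property will be used both to allow vanishing coefficients and to prove Theorem \ref{thm3}.

\begin{Lemma}\label{stab}
Assume \eqref{sum} and fix $s\in[0,1]$.
\begin{itemize}
\item[(a)] For every $\delta>0$ there is $L_\delta$ such that $\p(|Y_N-\cH_N(s)|>\delta)\leq L_\delta e^{-N/L_\delta}$. Also $\cH_N(0)\to-\frac12\log(1-m^2)$.
\item[(b)] Let $G_g^*$ be any measurable family of probability measures with densities on $S_N$. Define $\cH_N^*$ from it as $\cH_N$ is defined from $G_g$. If $\limsup_NN^{-1}\e D(G_g^*\|G_g)\leq\kappa$, then
$$\limsup_{N\to\infty}|\cH_N^*(s)-\cH_N(s)|\leq\omega(\kappa).$$
Here $\omega$ depends only on $\xi,h,s$, and $\omega(\kappa)\to\omega(0)=0$ as $\kappa\downarrow0$.
\end{itemize}
\end{Lemma}

\begin{proof}
We have $|\log\rho(g,\sigma)|\leq2\sup|X_g|+2|h|N$. By \eqref{sup}, Gaussian concentration and Jensen's inequality,
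\begin{align}\label{UI}
|Y_N|\leq L+\frac2N\sup_{S_N}|X_w|.
\end{align}
The right-hand side depends only on $w$ and is bounded in $L^2$ uniformly in $N$.

Given $\sigma$, the pair $(w,g^1-w)$ has a log-concave density with respect to its Gaussian law. Also $Y_N$ is $2\sqrt{\xi(1)/N}$-Lipschitz in $w$. By \eqref{BL},
$$
\p\bigl(|Y_N-\e[Y_N\mid\sigma]|>\delta\bigm|\sigma\bigr)\leq2e^{-N\delta^2/(8\xi(1))}.
$$
By rotation invariance, $\e[Y_N\mid\sigma]$ depends only on $m_N(\sigma)$. Let $\ell_N$ be its value when $m_N(\sigma)=m$.

Given $\varepsilon>0$, choose $\eta\in(0,\varepsilon)$ so small that every $\sigma'$ with $|m_N(\sigma')-m|\leq\eta$ can be written as $O\sigma$, where $m_N(\sigma)=m$ and $O$ is a rotation with $2|h|\,\|O-\Id\|\leq\varepsilon$. Let $O^*w$ be the rotated disorder, so that $X_{O^*w}=X_w\circ O$. Rotation changes the field term by at most $\varepsilon N/2$, so
$$|\log\rho_s(w,\sigma')-\log\rho_s(O^*w,\sigma)|\leq\varepsilon N.$$
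The same holds for $\rho_0$, which normalizes the conditional law of $w$. Hence
$$
\p\bigl(|Y_N-\ell_N|>\delta+\varepsilon\bigm|\sigma'\bigr)\leq2e^{2\varepsilon N-N\delta^2/(8\xi(1))}.
$$
Take $\varepsilon$ small and use \eqref{energy}. This shows that $Y_N$ concentrates exponentially around $\ell_N$, and \eqref{UI} gives $\cH_N(s)-\ell_N\to0$. For $s=0$, the band $\{|m_N-m|\leq\eta\}$ has probability $1-o(1)$ and volume $\exp N(\frac12\log(1-m^2)+O(\eta)+o(1))$. On it, $|Y_N-\ell_N|\leq\varepsilon$. This identifies $\lim_N\cH_N(0)$ and proves (a).

For (b), let $P$ and $P^*$ be the laws of $(w,\sigma)$ built from $G_g$ and $G_g^*$. By the data processing inequality, $D(P^*\|P)\leq(\kappa+o(1))N$. Moreover,
$$\cH_N^*(s)=\int Y_N\,dP^*+\frac1ND(P^*\|P).$$
Let $\Omega=\{|Y_N-\cH_N(s)|>\delta\}$. The entropy inequality and (a) give
$$P^*(\Omega)\leq\frac{D(P^*\|P)+\log2}{\log(1/P(\Omega))}\leq L_\delta\kappa+o(1).$$
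The variable $w$ has the same law under $P$ and $P^*$. So \eqref{UI} and the Cauchy--Schwarz inequality prove (b) with $\omega(\kappa)=\inf_{\delta>0}(\kappa+\delta+L\sqrt{L_\delta\kappa})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Realize $w$ as the value at time $s$ of a Brownian motion that ends at $g^1$. For fixed $\sigma$, the process $\rho_s(w,\sigma)$ is a positive martingale. Apply It\^o's formula to $\rho_s\log\rho_s$ and integrate over $\lambda_N$. As in de Bruijn's identity, this gives
$$
I_N'(s)=\frac1{2N}\,\e\bigl|\nabla_w\log\rho_s(w,\sigma)\bigr|^2.
$$
The $k$th component of the gradient is
$\beta_kN^{-(k-1)/2}\bigl(\sigma^{\otimes k}-\e[(\tau^1)^{\otimes k}\mid w,\sigma]\bigr)$.
Since $\tau^1$ and $\tau^2$ are i.i.d.\ given $(w,\sigma)$,
\begin{align}\label{immse}
I_N'(s)=\frac12\,\e\bigl[\xi(1)-2\xi(p_1)+\xi(R(\tau^1,\tau^2))\bigr].
\end{align}
This is continuous on $[0,1]$ and bounded by $2\xi(1)$.

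Suppose first that no $\beta_k$ vanishes, and let $0<s<1$. By Propositions \ref{prop1} and \ref{prop2}, the triple $(p_1,p_2,R(\tau^1,\tau^2))$ converges in law to $(p,q,C_s(p,q))$, where $p,q$ are independent with law $\mu$. Thus $I_N'(s)\to\mathcal{E}(C_s)/2=\cI'(s)$, and \eqref{main} follows by bounded convergence.

In general, replace each vanishing $\beta_k$ by $\varepsilon2^{-k}$, and mark the objects of the new model by $\varepsilon$. By \eqref{sup},
$$\e D(G_g^\varepsilon\|G_g)\leq2\,\e\sup|X_g^\varepsilon-X_g|\leq L\varepsilon N.$$
Lemma \ref{stab}(b), used at $s$ and at $0$, shows that $\limsup_N|I_N(s)-\cI^\varepsilon(s)|\to0$ as $\varepsilon\downarrow0$. It remains to prove that $\cI^\varepsilon(s)\to\cI(s)$.

Since $\hx^\varepsilon(r)\leq1-r$, the first relation in \eqref{opt} places the supports of all $\mu^\varepsilon$, $0\leq\varepsilon\leq1$, in one compact subset of $[0,1)$. For measures on this subset, the functional in \eqref{CS} is jointly continuous in $\varepsilon$ and the measure. Uniqueness of its minimizer gives $\mu^\varepsilon\to\mu$ weakly, and hence $\hx^\varepsilon\to\hx$ uniformly. Extend $C_s^\varepsilon$ to $[0,1]^2$ by \eqref{rep}. Every sequence $\varepsilon\to0$ has a subsequence along which these functions converge uniformly, and the limit $C$ satisfies $0\preceq C\preceq K$. Each point of $\cS$ is a limit of points of $\cS^\varepsilon$, so the pointwise identity \eqref{kernel} passes to the limit. By Proposition \ref{prop2}, $C=C_s$ on $\cS^2$. Therefore $(\cI^\varepsilon)'(s)\to\cI'(s)$, and integration proves \eqref{main}.

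The assertions about the maximizer are contained in Proposition \ref{prop2}. The bound \eqref{aep} follows from \eqref{main} and Lemma \ref{stab}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Differentiability was shown above. At $s=1$, the configurations $\sigma,\tau^1,\tau^2$ are independent samples from the same Gibbs measure. By \eqref{immse}, Gaussian integration by parts and \eqref{energy},
$$
2I_N'(1)=\xi(1)-\e\xi(p_1)=\frac1N\,\e X_{g^1}(\sigma)\to\xi(1)-\int\xi\,d\mu=\int_0^1\xi'x\,dq.
$$
On the other hand, Proposition \ref{prop2} gives
$$
2\cI'(1)=\mathcal{E}(K)=\int_0^1\xi'\bigl(1-2(1-x)+(1-x)^2\bigr)dq=\int_0^1\xi'x^2\,dq.
$$
Since $\xi'>0$ on $(0,1]$, the two agree exactly when $x$ takes only the values $0$ and $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Mark the objects of the model $\tilde\beta$ by a tilde. We have
$$
\e D(\bar G\|\tilde G)=NI_N(t^2)-\e\tilde X_{g^2}(\sigma^1)+\e\log\tilde Z_{g^2}
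$$
and $\e\tilde X_{g^2}(\sigma^1)=t\,\e\tilde X_{g^1}(\sigma^1)$. By Theorem \ref{thm1} and \eqref{energy},
$$
\mathcal{K}(t,\tilde\beta)=\cI(t^2)-t\sum_k\tilde\beta_k\beta_k(1-\mu_k)+\mathcal{P}(\tilde\xi,0).
$$
As a limit of relative entropies, this function is nonnegative for all $t$ and $\tilde\beta$.

If $\mu=\delta_0$, then $K=0$ and $\cI(s)=s\xi(1)/2$. Jensen's inequality gives $\mathcal{P}(t^2\xi,0)\leq t^2\xi(1)/2$, so $\mathcal{K}(t,t\beta)=0$.

Now let $\mu\neq\delta_0$, and suppose that $\mathcal{K}(t,\tilde\beta)=0$ for some $t\in(0,1)$. This is a minimum of $\mathcal{K}$, so the partial derivatives in $\tilde\beta_k$ and in $t$ vanish. By \eqref{deriv},
\begin{align}\label{match}
t\beta_k(1-\mu_k)=\tilde\beta_k(1-\tilde\mu_k)\qquad(k\geq2),
\end{align}
and consequently
$$
2t^2\cI'(t^2)=\sum_k\tilde\beta_k^2(1-\tilde\mu_k)=\int_0^1\tilde\xi'\tilde x\,dq.
$$
Apply Lemma \ref{stab}(b) to the model $\tilde\beta$, with $\kappa=0$ and with $G_g^*$ of density $\rho_{t^2}(tg,\cdot)$. Composing two Gaussian perturbations shows that $\cH_N^*(r)=\cH_N(t^2r)$. Hence
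\begin{align}\label{semigroup}
\tilde\cI(r)=\cI(t^2r)\qquad(0\leq r\leq1).
\end{align}
Differentiating at $r=1$ and using Theorem \ref{thm2}, we obtain a second expression,
$$2t^2\cI'(t^2)=\int_0^1\tilde\xi'\tilde x^2\,dq.$$
It follows that $\tilde\mu=\delta_{\tilde q}$ for some $\tilde q$.

If $\tilde q=0$, then $\tilde\cI$ is linear. By \eqref{semigroup}, $\cI(t^2)=t^2\cI'(0)=\mathcal{Q}_{t^2}(C_0)$. So $C_0$ is the maximizer at $s=t^2$, and \eqref{dyson} and Lemma \ref{alg} give $\xi'(C_0)=0$. Since $C_0(p,q)=pq$, this means $\mu=\delta_0$, a contradiction.

If $\tilde q>0$, then \eqref{opt} gives $\tilde\xi'(\tilde q)=\tilde q(1-\tilde q)^{-2}\geq\tilde q\,\tilde\xi''(\tilde q)$. Hence $\tilde\xi$ is quadratic, with $2\tilde\beta_2^2=(1-\tilde q)^{-2}$. By \eqref{match}, $\xi$ is quadratic too. Let $q=\max\cS>0$. Using \eqref{opt} at $q$ and at $\min\cS$,
$$
2\beta_2^2q=\int_0^q\frac{dr}{\hx(r)^2}\geq\frac{q}{\hx(0)^2}\geq2\beta_2^2q.
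$$
Thus $\hx$ is constant on $[0,q]$, so $\mu=\delta_q$ and $2\beta_2^2=(1-q)^{-2}$. Now \eqref{match} gives $t(1+q)=1+\tilde q$. Equation \eqref{dyson} becomes the scalar equation
$$(1-sC_s)\bigl((1-q)^2+C_s-q^2\bigr)=(1-q)^2,\qquad C_0=q^2.$$
The derivative of $C_s$ at $s=0$ is therefore $q^2(1-q)^2$, and $\cI''(0)=q^4/2$. In the same way $\tilde\cI''(0)=\tilde q^4/2$, so \eqref{semigroup} gives $\tilde q=tq$. The two relations between $q$ and $\tilde q$ force $t=1$. This contradiction finishes the proof.
\end{proof}

\end{document}
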